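\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\df}{:=}
\newcommand{\transp}{^{\mathsf{T}}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Relative Value Iteration in High Dimension]
{Relative Value Iteration for High-Dimensional\\
Ergodic Games of Ornstein--Uhlenbeck Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider zero-sum ergodic games in $\Rd$ with additive noise, whose drift
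is the sum of a dissipative linear term and a controlled term of Euclidean
norm at most $\Lambda$. The norm of the linear term and the growth of the
running payoff are also bounded in terms of $\Lambda$.
We give a randomized form of the relative value iteration which computes the
value to within $\eps$, together with $\eps$-optimal stationary strategies, in
$(2d\Lambda)^{C\Lambda^2}\eps^{-\nu}$ operations. Here $\nu>4$ is arbitrary,
$C$ depends only on $\nu$, and solving a static concave--convex game at one
state counts as one operation. Thus the cost is polynomial in the dimension,
and the exponent of $\eps$ does not depend on the mixing rate.
If the controls span a bounded number of directions at each state, every
$\nu>2$ is allowed, and no $\nu<2$ is.
A cost exponential in $\Lambda^2$ cannot be avoided for $\Lambda\le\sqrt d$.
Under an asymptotic flatness assumption, the bound with $\nu>4$ also holds for
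the optimal cost of risk-sensitive control.
\end{abstract}

\maketitle

\section{Introduction}
In this paper we ask how much work is needed to solve an ergodic zero-sum
stochastic differential game when the dimension $d$ of the state is large.
Following \cite{White,AB}, Arapostathis, Borkar and Kumar \cite{ABK} proposed
to solve such games by the relative value iteration
\begin{equation}\label{rvi}
\partial_t\varphi \;=\; L\varphi+H(x,\nabla\varphi)-\varphi(t,0)\,,
\end{equation}
and proved that it converges under geometric ergodicity. Later work treats
near-monotone costs \cite{ABK2}, the risk-sensitive criterion \cite{AB2}, and
exponential rates of convergence \cite{HMR,AP}. These results take the solution
of the parabolic equation as given. On a grid, its cost is exponential in $d$.

We turn \eqref{rvi} into an algorithm of polynomial cost for games of
Ornstein--Uhlenbeck type. By this we mean that the noise is additive and the
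drift is a dissipative linear term plus a controlled term of norm at most
$\Lambda$; see (A1)--(A2) below. The action spaces are arbitrary compact
spaces, and the Hamiltonian need not be convex or smooth. We count the solution
of a static concave--convex game at a single state as one operation.
Theorem~\ref{main} states that for every $\nu>4$ the value and a pair of
$\eps$-optimal stationary strategies can be computed in
\begin{equation}\label{bound}
(2d\Lambda)^{C\Lambda^2}\,\eps^{-\nu}
\end{equation}
operations, with $C=C(\nu)$. If the controls span a bounded number of
directions at each state, for instance if the number of pure actions is
bounded, any $\nu>2$ is allowed. The game is then solved at nearly the rate at
which Monte Carlo computes a single integral.

The closest results on complexity concern a fixed time horizon. Multilevel
Picard approximations \cite{EHJK} have polynomial cost for nonlinearities that
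are Lipschitz in the gradient for the maximum norm \cite{HJK}. For the
Euclidean norm, which is the one that arises here, they can fail \cite{HN}.
See also the recent preprint \cite{PT} on polynomial tractability of gradient
dependent semilinear heat equations, and \cite{BGJ} for elliptic equations with
a damping term and no dependence on the gradient. We know of no earlier
polynomial bound for the ergodic problem.

The new difficulty is the length of the horizon. Picard iteration on $[0,t]$
calls for a nesting depth of order $\Lambda^2t$, and the cost bounds for nested
sampling are exponential in the depth. The iteration \eqref{rvi} must run for a
time $\alpha^{-1}\log(1/\eps)$, where $\alpha$ is the mixing rate, and a
double-well drift makes $\alpha$ exponentially small in $\Lambda^2$. So a
solver of this kind yields an exponent of $1/\eps$ of order $\Lambda^2/\alpha$,
and a bound that is doubly exponential in $\Lambda^2$.

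We avoid this by replacing the scalar offset in \eqref{rvi} with polynomial
offsets of degree $m\asymp\Lambda^2$. Any iterate, however late, can be
reproduced from the initial condition zero in a time of order
$m^{-1}\log(1/\eps)$ if suitable polynomials are added along the way. The
algorithm stores only these polynomials, and recomputes them periodically.
Elapsed time then no longer adds to the nesting depth. That finitely many
modes can force two solutions of a dissipative equation together is an idea of
Foias and Prodi \cite{FP}, and we use it in the discrete form known from data
assimilation \cite{HOT}. We also need a solver for short horizons with explicit
exponents. We construct one from scratch, and make no claim of priority for
tractability on a fixed horizon.

In Section~2 we describe the game and the model of computation, and derive
estimates that do not depend on $d$. In Section~3 we construct the algorithm
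and prove \eqref{bound}, together with lower bounds of order
$\E^{c\Lambda^2}$ (for $8\le\Lambda\le\sqrt d$) and $\eps^{-2}$.
In Section~4 we apply the result to risk-sensitive control.

\section{Problem Description}

\subsection{State dynamics}
The players have compact metric action spaces $U_1$ and $U_2$, and use mixed
actions in $V_i=\mathcal P(U_i)$. We are given
$r\colon\Rd\times U_1\times U_2\to\Rd$ and
$h\colon\Rd\times U_1\times U_2\to\mathbb R$, and extend both bilinearly to
$V_1\times V_2$. The state follows
\begin{equation}\label{sde}
\D X(t)\;=\;\bigl[AX(t)+r\bigl(X(t),v_1(t),v_2(t)\bigr)\bigr]\,\D t+\D W(t)\,,
\qquad X(0)=x\,.
\end{equation}
Solutions are understood in the weak sense. A control is admissible if it is
progressively measurable for a filtration in which $W$ is a standard Wiener
process. A stationary strategy is a Borel map $v_i\colon\Rd\to V_i$.
We write $|\cdot|$ for the Euclidean norm and the associated operator norm,
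and $|\cdot|_{\mathrm{HS}}$ for the Hilbert--Schmidt norm.

\smallskip
\noindent\emph{Assumptions on the Data:}
For some $\Lambda\ge1$ the following hold, for all $x,y\in\Rd$ and
$u\in U_1\times U_2$.
\begin{itemize}
\item[(A1)] $x\transp Ax\le-|x|^2$ and $|A|\le\Lambda^2$.
\item[(A2)] The functions $r$ and $h$ are continuous, and locally Lipschitz in
$x$ uniformly in $u$. Moreover
\[
|r(x,u)|\le\Lambda\,,\qquad |h(0,u)|\le\Lambda^2\,,\qquad
|h(x,u)-h(y,u)|\le\Lambda^2(1+|x-y|)\,.
\]
\end{itemize}
These two assumptions are in force throughout. The local Lipschitz constants
enter none of our bounds. The next assumption is used only where stated.
\begin{itemize}
\item[(A3)] For each $x$, the vectors $r(x,u)$, $u\in U_1\times U_2$, span a
space of dimension at most $k_0$.
\end{itemize}

Let $Lf=\frac12\Delta f+Ax\cdot\nabla f$. Let $Y^x$ be the diffusion with
generator $L$ started at $x$, and $P_t$ its semigroup. Then
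\[
Y^x_t=\E^{tA}x+Q_t^{1/2}\xi\,,\qquad
Q_t=\int_0^t\E^{sA}\E^{sA\transp}\,\D s\,,
\]
where $\xi$ is standard normal. The invariant law is $\gamma=N(0,Q)$, with
$Q=Q_\infty$. We write $\|\cdot\|$ for the norm of $L^2(\gamma)$. By (A1),
\[
t\,\E^{tA}\E^{tA\transp}\le Q_t\le tI\,,\qquad
\tfrac{1}{2\Lambda^2}I\le Q\le\tfrac12 I\,.
\]
Hence $B_t\df Q_t^{-1/2}\E^{tA}$ satisfies $|B_t|\le t^{-1/2}$.
For a scalar or vector valued $g$, Gaussian integration by parts, Bessel's
inequality and the Gaussian Poincar\'e inequality give
\begin{gather}
DP_tg(x)=\Exp\bigl[g(Y_t^x)\,\xi\transp\bigr]B_t\,,\qquad
|DP_tg(x)|_{\mathrm{HS}}^2\le t^{-1}\operatorname{Var}g(Y^x_t)\,,\label{ibp}\\
\operatorname{Var}g(Y_t^x)\le t\,\sup|Dg|_{\mathrm{HS}}^2\,.\label{poinc}
\end{gather}
Here $D$ is the Jacobian and $\operatorname{Var}g=\Exp|g-\Exp g|^2$.
In particular $\nabla P_t$ has norm at most $t^{-1/2}$, both in the supremum
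norm and in $L^2(\gamma)$.

Let $\Pi_m$ be the orthogonal projection of $L^2(\gamma)$ onto the polynomials
of degree at most $m$. For such a polynomial $\zeta$, and $q\ge2$,
\begin{equation}\label{hermite}
\|(I-\Pi_m)P_tf\|\le\E^{-mt}\|f\|\,,\qquad
\|\nabla\zeta\|_{L^q(\gamma)}\le q^{m/2}\sqrt{2m}\,\Lambda\,\|\zeta\|\,.
\end{equation}
Indeed $AQ+QA\transp=-I$, so along $\dot x=Ax$ we have
$\frac{\D}{\D t}\,x\transp Q^{-1}x=-|Q^{-1}x|^2\le-2x\transp Q^{-1}x$.
Thus $|Q^{-1/2}\E^{tA}Q^{1/2}|\le\E^{-t}$, and $P_t$ acts on the $k$-th Wiener
chaos as the $k$-th tensor power of the transpose of this matrix. The second
bound follows from $\|Q^{1/2}\nabla\zeta\|^2\le m\|\zeta\|^2$ and
hypercontractivity. See \cite[Chapters 4 and 5]{Janson} for these facts.

The next lemma shows that $\gamma$ controls the law of the state at all times,
whatever the players do. It is a coupling by change of measure, as in
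\cite{ATW}. We set $K_0\df\E^{2\Lambda^2}$.

\begin{lemma}\label{girs}
Let $\D X=(AX+b_t)\,\D t+\D W$ and $X(0)=x$, where $b$ is progressively
measurable and $|b|\le\Lambda$. Then
$\Exp|f(X(t))|\le K_0\,(P_tf^2(x))^{1/2}$ for all $t>0$ and all Borel $f$.
\end{lemma}

\begin{proof}
Let $t_0=(t-1)^+$ and $y=\int_0^{t_0}\E^{(t_0-s)A}b_s\,\D s$, so that
$|y|\le\Lambda$. Put $\tilde b_s=0$ for $s<t_0$, and
$\tilde b_s=b_s+\E^{(s-t_0)A}y$ for $t_0\le s\le t$. Then
\[
X(t)=\E^{tA}x+\int_0^t\E^{(t-s)A}\bigl(\D W(s)+\tilde b_s\,\D s\bigr)\,,
\qquad \int_0^t|\tilde b_s|^2\,\D s\le4\Lambda^2 .
\]
Let $\mathcal Z=\exp(-\int_0^t\tilde b\cdot\D W-\frac12\int_0^t|\tilde b|^2\D s)$.
By Girsanov's theorem $\Exp[\mathcal Zf^2(X(t))]=P_tf^2(x)$. Also
$\Exp\mathcal Z^{-1}\le\E^{4\Lambda^2}$. Now apply the Cauchy--Schwarz
inequality.
\end{proof}

\subsection{Zero-sum ergodic game}
Player 1 maximizes, and Player 2 minimizes, the limit as $T\to\infty$ of
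\[
J_T\df\frac1T\,\Exp\int_0^Th\bigl(X(t),v_1(t),v_2(t)\bigr)\,\D t\,.
\]
The Hamiltonian is
\[
H(x,p)\df\min_{v_2\in V_2}\max_{v_1\in V_1}
\bigl[r(x,v_1,v_2)\cdot p+h(x,v_1,v_2)\bigr]\,.
\]
It is $\Lambda$-Lipschitz in $p$, and
\begin{equation}\label{Hx}
|H(x,0)|\le\Lambda^2(2+|x|)\,,\qquad
|H(x,p)-H(y,p)|\le2\Lambda|p|+\Lambda^2(1+|x-y|)\,.
\end{equation}

For $f\in L^2(\gamma)$ let $S_tf=u(t)$ be the solution of the value iteration
equation
\begin{equation}\label{vi}
u(t)=P_tf+\int_0^tP_s\bigl[H(\cdot,\nabla u(t-s))\bigr]\,\D s\,.
\end{equation}
On $[0,t_0]$, $t_0=(40\Lambda)^{-2}$, this is a fixed point equation for
$\nabla u$ with contraction constant $\pi\Lambda\sqrt{t_0}<\frac12$ in the norm
$\sup_t\sqrt t\,\|\nabla u(t)\|$. So $S_t$ is a well defined semigroup of
continuous maps of $L^2(\gamma)$, and it commutes with the addition of
constants. If $f$ is Lipschitz, the same argument in the supremum norm shows
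that $\nabla u$ is bounded on bounded time intervals. By interior parabolic
regularity $u$ is then a classical solution of
$\partial_tu=Lu+H(x,\nabla u)$ for $t>0$, continuous up to $t=0$.
The solution of \eqref{rvi} with initial condition $f$ differs from $S_tf$ by a
function of $t$ alone.

\begin{lemma}\label{stab}
Let $f,g\in L^2(\gamma)$. Then
\begin{equation}\label{unif}
\|S_tf-S_tg\|\le K_0\|f-g\|\qquad\text{for all }t\ge0\,.
\end{equation}
For $0<t\le(40\Lambda)^{-2}$ we also have
\begin{equation}\label{short}
\begin{split}
\|\nabla S_tf-\nabla S_tg\|&\le2t^{-1/2}\|f-g\|\,,\\
\|S_tf-S_tg-P_t(f-g)\|&\le\tfrac1{10}\|f-g\|\,.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
The first bound in \eqref{short} follows from the contraction property.
Inserting it in \eqref{vi} gives the second, since
$4\Lambda\sqrt t\le\frac1{10}$.
For \eqref{unif} we may assume by density that $f$ and $g$ are Lipschitz. Then
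$w=S_tf-S_tg$ solves $\partial_tw=Lw+b\cdot\nabla w$ for a Borel function $b$
with $|b|\le\Lambda$. By It\^o's formula $w(t,x)=\Exp(f-g)(X(t))$, with $X$ as
in Lemma~\ref{girs} and $b_s=b(t-s,X(s))$. Hence $w(t)^2\le K_0^2P_t(f-g)^2$.
Integrate with respect to $\gamma$.
\end{proof}

Exponential convergence at a rate independent of the dimension is known for
equations of this type \cite{HMR}. We need the dependence on $\Lambda$, so we
include a proof. It uses doubling of variables \cite{IL} with a concave
modulus, as in reflection coupling \cite{Eberle}.

\begin{lemma}\label{double}
Let $w$ be a classical solution of $\partial_tw=Lw+F(t,x,\nabla w)$, continuous
up to $t=0$, with $\nabla w$ bounded on bounded time intervals and $F$
$\Lambda$-Lipschitz in its last argument. Let $\omega(t,s)\ge0$ be smooth.
Suppose that for all $x\ne y$, with $s=|x-y|$ and $e=(x-y)/s$,
\begin{equation}\label{super}
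\omega_t\;\ge\;2\omega_{ss}+\omega_s\,e\transp A(x-y)
+F(t,x,\omega_se)-F(t,y,\omega_se)\,.
\end{equation}
If $w(t,x)-w(t,y)\le\omega(t,|x-y|)$ for all $x,y$ at $t=0$, then the same
holds for all $t$.
\end{lemma}

\begin{proof}
Let $k>2d+\Lambda^2$. If the claim fails, then for some $T$ and $\eps>0$
\[
w(t,x)-w(t,y)-\omega(t,|x-y|)-\eps(|x|^2+|y|^2+kt)
\]
has a positive maximum on $[0,T]\times\mathbb R^{2d}$, necessarily with $t>0$
and $x\ne y$. At that point $\nabla w(t,x)=\omega_se+2\eps x$ and
$\nabla w(t,y)=\omega_se-2\eps y$. Take second derivatives in the direction
$(e,-e)$, and in the directions $(e',e')$ for $e'$ in an orthonormal basis of
$e^\perp$. This gives $\Delta w(t,x)-\Delta w(t,y)\le4\omega_{ss}+4\eps d$.
By the equation, (A1) and \eqref{super},
\begin{align*}
\omega_t+\eps k&\le\partial_tw(t,x)-\partial_tw(t,y)\\
&\le\omega_t+2\eps\bigl(d+\Lambda|x|-|x|^2+\Lambda|y|-|y|^2\bigr)
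\le\omega_t+\eps(2d+\Lambda^2)\,,
\end{align*}
a contradiction.
\end{proof}

We set $K_1\df3\E^{10\Lambda^2}$ and $\alpha\df1/(2K_1)$.

\begin{theorem}\label{ergodic}
Assume \textup{(A1)--(A2)}. There exist $\varphi^*\in C^2(\Rd)$ and
$\beta\in\mathbb R$ such that
\begin{equation}\label{isaacs}
\beta=L\varphi^*+H(x,\nabla\varphi^*)\,,\qquad
\beta=\gamma\bigl(H(\cdot,\nabla\varphi^*)\bigr)\,,
\end{equation}
and for all $t\ge0$
\begin{equation}\label{rate}
\|\nabla S_t0\|_\infty\le2\Lambda^2K_1\,,\qquad
\|\nabla S_t0-\nabla\varphi^*\|_\infty\le4\Lambda^2K_1\E^{-\alpha t}\,.
\end{equation}
Suppose that a stationary strategy $v_2$ and a bounded Borel function
$\ell\ge0$ satisfy
\begin{equation}\label{loss}
r(x,v_1,v_2(x))\cdot\nabla\varphi^*(x)+h(x,v_1,v_2(x))
\le H(x,\nabla\varphi^*(x))+\ell(x)
\end{equation}
for all $x$ and all $v_1\in V_1$. Then
$\limsup_TJ_T\le\beta+K_0\|\ell\|$ for every initial state and every admissible
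control of Player~1. The symmetric statement holds for Player~1, with
$\liminf_TJ_T\ge\beta-K_0\|\ell\|$. In particular $\beta$ is the value of the
game.
\end{theorem}

\begin{proof}
Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=1+2\E^{10\Lambda^2-2\Lambda s}$.
Then $1\le\psi'\le K_1$. Considering $s\le5\Lambda$ and $s\ge5\Lambda$
separately, we find
\[
2\psi''+(2\Lambda-s)\psi'\le2\Lambda-s-4\Lambda\E^{10\Lambda^2-2\Lambda s}
\le-\tfrac12(1+s)\le-\alpha\psi\,.
\]
By \eqref{Hx}, Lemma~\ref{double} applies to $u(t)=S_t0$ with
$\omega=2\Lambda^2\psi$. This gives the first bound in \eqref{rate}.
For $t'>0$ the function $u(t+t')-u(t)$ solves an equation with $F=b(t,x)\cdot p$
and $|b|\le\Lambda$. The lemma applies to it with
$\omega=4\Lambda^2\E^{-\alpha t}\psi$. Hence $\nabla u(t)$ converges uniformly
at the stated rate, and $u(t)-\gamma(u(t))$ converges in $L^2(\gamma)$ to a
Lipschitz function $\varphi^*$. By \eqref{vi},
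\begin{equation}\label{mean}
\gamma(u(t))=\int_0^t\gamma\bigl(H(\cdot,\nabla u(s))\bigr)\,\D s\,.
\end{equation}
Define $\beta$ by the second identity in \eqref{isaacs}. Letting $t\to\infty$
in $S_s\bigl(u(t)-\gamma(u(t))\bigr)=u(t+s)-\gamma(u(t))$ gives
$S_s\varphi^*=\varphi^*+\beta s$. So $\varphi^*$ is $C^2$ and solves
\eqref{isaacs}.

Under \eqref{loss}, It\^o's formula gives
\[
J_T\le\beta+\frac{\varphi^*(x)-\Exp\varphi^*(X(T))}{T}
+\frac1T\int_0^T\Exp\,\ell(X(t))\,\D t\,.
\]
Here $\Exp|X(T)|$ is bounded, and by Lemma~\ref{girs}
$\Exp\,\ell(X(t))\le K_0(P_t\ell^2(x))^{1/2}\to K_0\|\ell\|$.
The argument for Player~1 is the same. Measurable selectors of saddle points
in $H(x,\nabla\varphi^*(x))$ allow $\ell=0$ for both players.
\end{proof}

A stationary strategy of Player~2 is called \emph{$\eps$-optimal} if
$\limsup_TJ_T\le\beta+\eps$ for every initial state and every admissible
control of the opponent. For Player~1 we require
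$\liminf_TJ_T\ge\beta-\eps$.

\subsection{The static game and the model of computation}
We need a smooth approximation of $H$, with constants that depend neither on
$d$ nor on the action spaces. The Lasry--Lions regularization \cite{LL} has
this property, but involves a nonconvex optimization. With mixed actions there
is a concave--convex substitute. For $\eta\ge0$, omitting $x$ from the notation
on the right, let
\begin{multline*}
\mathcal K_p(v_1,v_2)\df r(v_1,v_2)\cdot p+h(v_1,v_2)\\
-\frac\eta2\int_{U_2}|r(v_1,u_2)|^2\,v_2(\D u_2)
+\frac\eta2\int_{U_1}|r(u_1,v_2)|^2\,v_1(\D u_1)\,.
\end{multline*}
This function is continuous, concave in $v_1$ and convex in $v_2$. So it has a
saddle point \cite{Sion}. We denote its value by $H_\eta(x,p)$. Thus $H_0=H$.

\begin{lemma}\label{smooth}
For $\eta>0$ we have $|H_\eta-H|\le\eta\Lambda^2/2$. The function $H_\eta$ is
differentiable in $p$, and $\nabla_pH_\eta(x,p)$ equals $r(x,v_1,v_2)$ at any
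saddle point. This gradient is $\eta^{-1}$-Lipschitz in $p$.
\end{lemma}

\begin{proof}
The first claim is clear. Let $(v_1,v_2)$ and $(v_1',v_2')$ be saddle points
for $p$ and $p'$. Write $r_{00}=r(v_1,v_2)$, $r_{10}=r(v_1',v_2)$,
$r_{01}=r(v_1,v_2')$ and $r_{11}=r(v_1',v_2')$.
On the segment from $v_1$ to $v_1'$, the function $\mathcal K_p(\cdot,v_2)$ is
a quadratic which is maximal at $v_1$. Together with Jensen's inequality this
gives
\[
\mathcal K_p(v_1,v_2)-\mathcal K_p(v_1',v_2)
\ge\frac\eta2\int|r(v_1,u_2)-r(v_1',u_2)|^2\,v_2(\D u_2)
\ge\frac\eta2|r_{00}-r_{10}|^2.
\]
Adding the corresponding inequality for Player~2, and the two inequalities for
$p'$, we obtain
\begin{gather*}
(p-p')\cdot(r_{01}-r_{10})\ge\tfrac\eta2\,\Sigma\,,\\
\Sigma\df|r_{00}-r_{10}|^2+|r_{10}-r_{11}|^2+|r_{11}-r_{01}|^2+|r_{01}-r_{00}|^2 .
\end{gather*}
Put $s=|r_{01}-r_{10}|$. Euler's inequality for the diagonals of a
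quadrilateral states that $\Sigma\ge s^2+|r_{00}-r_{11}|^2$. Hence
$\sqrt\Sigma\le2|p-p'|/\eta$, and
\[
|r_{00}-r_{11}|^2\le2\eta^{-1}|p-p'|\,s-s^2\le\eta^{-2}|p-p'|^2.
\]
Finally, the saddle point property gives
\[
(p'-p)\cdot r_{01}\le H_\eta(x,p')-H_\eta(x,p)\le(p'-p)\cdot r_{10}\,.
\]
Since $\Sigma\to0$ as $p'\to p$, the gradient at $p$ is $r_{00}$.
\end{proof}

\begin{definition}\label{model}
Each of the following counts as one \emph{operation}.
\begin{itemize}
\item[(a)] A query $(x,p,\eta)$, $\eta\ge0$. It returns $H_\eta(x,p)$, a Borel
choice of saddle point $(v_1,v_2)$, and $r(x,v_1,v_2)$. Under (A3) it also
returns an orthonormal basis of the span of $r(x,\cdot)$.
\item[(b)] A draw of a uniform variable or of a standard normal vector in $\Rd$.
\item[(c)] An exact arithmetic operation, comparison or elementary function on
numbers, vectors in $\Rd$ or $d\times d$ matrices. This includes forming
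$\E^{tA}$ and $Q_t^{\pm1/2}$.
\end{itemize}
\end{definition}

A query involves the data at one state only. If the action spaces are finite,
it is a concave--convex problem on a product of two simplices.

\section{Relative Value Iteration}
We fix $\delta\in(0,\frac1{10}]$ and put $\kappa\df2+\delta$. The letter $C$
denotes constants that depend only on $\delta$, and on $k_0$ when (A3) is used.
We write
\[
\sD\df(2d\Lambda)^{\Lambda^2}.
\]
Each of $d$, $\Lambda$, $K_0$, $K_1$ and $C$ is at most $\sD^C$.

\subsection{Nested Monte Carlo}

\begin{definition}
Let $f$ be a function with values in a Euclidean space. We write
$\cost(f)\le K$ if $\sup|f|\le K$ and there is a randomized procedure with the
following property. Given $z$ and $\eps<K$, it uses at most $(K/\eps)^\kappa$
operations and returns $\hat f$ with $\Exp|\hat f-f(z)|^2\le\eps^2$.
For $\eps\ge K$ we use the estimate $\hat f=0$, at no cost.
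\end{definition}

All our procedures are assembled from the rules below, so they are uniform in
any parameters on which $f$ depends. Rule (d) is the multilevel Monte Carlo
method \cite{Heinrich,Giles}.

\begin{lemma}\label{rules}
\leavevmode
\begin{itemize}
\item[(a)] If $|f|\le K$ and $f$ can be evaluated in $C$ operations, then
$\cost(f)\le CK$.
\item[(b)] $\cost(f\pm g)\le C(\cost(f)+\cost(g))$.
\item[(c)] Let $\Phi(z,a)$ be $M$-Lipschitz in $a$ on a given closed ball which
contains the range of $g$. Then
$\cost\bigl(\Phi(\cdot,g)\bigr)\le C(\cost(\Phi)+M\cost(g))$.
\item[(d)] Let $f(z)=\Exp[\omega\,g(Z)]$. Suppose that, given $z$, the matrix
$\omega$ and the point $Z$ can be drawn in $C$ operations, and that
$\Exp|\omega|^2\le M^2$. Then $\cost(f)\le CM\cost(g)$.
\end{itemize}
\end{lemma}

\begin{proof}
In each case we return $0$ if $\eps$ exceeds the evident bound on the supremum
of the function. Otherwise a bounded overhead is absorbed in $C$.
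Parts (a) and (b) are then clear. For (c), estimate $g(z)$ with error
$\eps/(2M)$, project the result $\hat g$ onto the ball, and estimate
$\Phi(z,\hat g)$ with error $\eps/2$.

For (d) let $\cost(g)\le K$, and let $\hat g_l$ be the estimate with error
$K2^{-l}$, so that $\hat g_0=0$. For $1\le l\le n$, average
$n_l=\lceil2^{(2+\delta/2)(n-l)}\rceil$ independent copies of
$\omega(\hat g_l(Z)-\hat g_{l-1}(Z))$, and add these $n$ averages.
The bias is at most $MK2^{-n}$. The variance is at most
$\sum_l9M^2K^24^{-l}/n_l\le CM^2K^24^{-n}$. The number of operations is at most
$C\sum_ln_l2^{\kappa l}\le C2^{\kappa n}$. Take the least $n$ for which the
error is at most $\eps$.
\end{proof}

In (c), $M$ is the Lipschitz constant of the function $\Phi$ itself. It may be
much smaller than the sensitivity of the procedure that estimates $\Phi$. The
next lemma depends on this.

\subsection{A strongly discounted equation}
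For $z=(t,x)\in\mathbb R\times\Rd$ let $Z^z_s=(t-s,Y^x_s)$ and
$\mathcal P_sf(z)=\Exp f(Z^z_s)$. For vector fields let
$\mathbf P_sq=\E^{sA\transp}\mathcal P_sq$, so that
$\nabla\mathcal P_s=\mathbf P_s\nabla$. The symbols $\nabla$ and $D$ refer
to the variable $x$.

We call a Borel function $G(z,p)$ a \emph{normalized Hamiltonian} if
$|G(z,0)|\le1$, $G$ is $\Lambda$-Lipschitz in $p$, and $G$ comes with Borel
functions $G_\eta$, $\eta>0$, such that
\[
|G_\eta-G|\le\eta\Lambda^2\,,\qquad|\nabla_pG_\eta|\le\Lambda\,,\qquad
\nabla_pG_\eta\text{ is $\eta^{-1}$-Lipschitz in $p$}\,.
\]
For $\lambda\ge1600\Lambda^2$, the map
\begin{equation}\label{fixed}
\mathcal Tp\df\int_0^\infty\E^{-\lambda s}\,\nabla\mathcal P_s[G(\cdot,p)]\,\D s
\end{equation}
on bounded Borel vector fields has Lipschitz constant at most
$\Lambda\sqrt{\pi/\lambda}<\frac12$, and preserves the unit ball. Let $p^*$ be
its fixed point. In the next lemma an evaluation of $G$, $G_\eta$ or
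$\nabla_pG_\eta$ counts as one operation.

\begin{lemma}\label{engine}
There is a constant $C_1\ge1600$, depending only on $\delta$ (and on $k_0$ in
part \textup{(b)}), such that the following holds with $\lambda=C_1\Lambda^2$,
for every normalized Hamiltonian and every $\eps\in(0,1)$.
\begin{itemize}
\item[(a)] There is a field $\tilde p$ with $\|\tilde p-p^*\|_\infty\le\eps$
and $\cost(\tilde p)\le Cd\,\eps^{-1-2\delta}$.
\item[(b)] Suppose that $G(z,p)$ depends only on the projection of $p$ onto a
subspace $E_z$ of dimension at most $k_0$, and that an orthonormal basis of
$E_z$ is available in one operation. Then we may take $\cost(\tilde p)\le Cd$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathsf s=\xi_0^2/(2\lambda)$, where $\xi_0$ is a scalar standard normal
variable. Integrals in $s$ are sampled through the identity
\begin{equation}\label{time}
\int_0^\infty\E^{-\lambda s}f(s)\,\D s
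=\sqrt{\pi/\lambda}\;\Exp\bigl[\sqrt{\mathsf s}\,f(\mathsf s)\bigr]\,.
\end{equation}

We begin with (b). Let $p_j=\mathcal T^j0$ and $f_j(z,e)=e\cdot p_j(z)$ for
$|e|\le1$. By \eqref{ibp} and \eqref{time},
\[
f_{j+1}(z,e)=\sqrt{\pi/\lambda}\;\Exp\bigl[\sqrt{\mathsf s}\,
(\xi\transp B_{\mathsf s}e)\,G(Z^z_{\mathsf s},p_j(Z^z_{\mathsf s}))\bigr]\,.
\]
The weight has second moment at most $\pi/\lambda$, and $G(z,p_j(z))$ is
determined by $k_0$ values of $f_j$. By Lemma~\ref{rules},
$\cost(f_{j+1})\le C\Lambda\lambda^{-1/2}(1+\cost(f_j))$. So $\cost(f_j)\le1$
for all $j$ if $C_1$ is large. Estimating the $d$ coordinates separately gives
$\cost(p_j)\le Cd$. Since $p_j\to p^*$ geometrically, this proves (b).

For (a), estimating the whole gradient by \eqref{ibp} would lose a factor
$\sqrt d$ at each iteration. Instead we read each earlier increment of the
iteration with a delay, which is shorter for the earlier and larger
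increments. The factor $\sqrt d$ then occurs only at the innermost level.

\smallskip
\emph{Step 1: a norm.}
Let $\vartheta=(1-\delta)/2$. Let $\tn q$ be the least number such that
\[
|q(z)|\le\tn q\,,\qquad
\bigl(\Exp|q(Z^z_\tau)-\mathbf P_\tau q(z)|^2\bigr)^{1/2}
\le(\lambda\tau)^\vartheta\,\tn q
\]
for all $z$ and all $\tau>0$. Suppose that $|f|\le1$ and
$q=\nabla\mathcal P_sf=\mathbf P_{s/2}\nabla\mathcal P_{s/2}f$.
By \eqref{ibp}, $|q|\le s^{-1/2}$ and $|Dq|_{\mathrm{HS}}\le2/s$.
By \eqref{poinc}, the standard deviation of $q(Z^z_\tau)$ is at most
$2s^{-1/2}\min\{1,\sqrt{\tau/s}\}$. Also
$|\E^{\tau A}-I|\le2\min\{1,\lambda\tau\}$. Therefore
\begin{equation}\label{smoothing}
\tn{\nabla\mathcal P_sf}\le2s^{-1/2}\bigl(1+(\lambda s)^{-\vartheta}\bigr)
\|f\|_\infty\,.
\end{equation}
As $\vartheta<\frac12$, the integral of this factor against
$\E^{-\lambda s}\D s$ is at most $C\lambda^{-1/2}$. In particular
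$\tn{p^*}\le C\Lambda\lambda^{-1/2}\le1$ if $C_1$ is large.

\smallskip
\emph{Step 2: the iteration.}
Let $\theta\in(0,\frac14]$, to be chosen later, and
$\rho=(\theta/2)^{1/\vartheta}$. The constants $C$ in Steps 2 and 3 do not
depend on $\theta$ or $C_1$. We construct $p_j=\nabla w_j$, with $w_j$ bounded
and $C^1$ in $x$, such that
\begin{equation}\label{induct}
\tn{p_j-p^*}\le\theta^j .
\end{equation}
Let $w_0=0$, and suppose that $w_0,\dots,w_j$ have been constructed. The
increments $q_i=p_i-p_{i-1}$ satisfy $\tn{q_i}\le2\theta^{i-1}$.
For $s>0$ put
\[
\eta=\theta^j/\Lambda\,,\quad\sigma=\min\{s,1/\lambda\}\,,\quad
\tau_i=\sigma\rho^{\,j+1-i}\,,\quad\bar q_i=\mathbf P_{\tau_i}q_i
\qquad(1\le i\le j),
\]
and $\tau_0=0$, $\tau_{j+1}=s$. Note that $\tau_i\le\tau_{i+1}/2$.
By the definition of the norm and by \eqref{ibp},
\begin{equation}\label{freeze}
\bigl(\Exp|q_i(Z^z_{\tau_i})-\bar q_i(z)|^2\bigr)^{1/2}\le2^{i-j}\theta^j\,,
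\qquad|D\bar q_i|\le\tau_i^{-1/2}\theta^j .
\end{equation}
Define
\[
\Phi_0(\cdot,a)=\mathcal P_{\tau_1}[G_\eta(\cdot,a)]\,,\qquad
\Phi_i(\cdot,a)=\mathcal P_{\tau_{i+1}-\tau_i}
\bigl[\Phi_{i-1}(\cdot,a+\bar q_i)\bigr]\quad(1\le i\le j).
\]
We consider $\Phi_i$ on the ball $|a|\le\sum_{k>i}2\theta^{k-1}$. All arguments
of $G_\eta$ then have norm at most $3$, so $|\Phi_i|\le5\Lambda$.
Showing the dependence on $s$ by a superscript, we set
\[
w_{j+1}=\int_0^\infty\E^{-\lambda s}\,\Phi^s_j(\cdot,0)\,\D s\,.
\]
By the Markov property,
\[
\Phi_j^s(z,0)=\Exp\,G_\eta\Bigl(Z^z_s,\ \sum_{i=1}^j\bar q_i(Z^z_{s-\tau_i})\Bigr).
\]
All times in this formula are at least $s/2$. Hence
$\Phi^s_j(\cdot,0)-\mathcal P_s[G(\cdot,p^*)]=\mathcal P_{s/2}f_s$, where by
\eqref{induct} and \eqref{freeze}
\[
\|f_s\|_\infty\le\eta\Lambda^2+\Lambda\theta^j
+\Lambda\sum_{i=1}^j2^{i-j}\theta^j\le4\Lambda\theta^j .
\]
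By \eqref{smoothing}, $\tn{p_{j+1}-p^*}\le C\Lambda\lambda^{-1/2}\theta^j$.
This is at most $\theta^{j+1}$ if $C_1\ge(C/\theta)^2$.

\smallskip
\emph{Step 3: the cost.}
Let $\Gamma_i=\nabla_x\Phi_i$ and $\Xi_i=\nabla_a\Phi_i$. Since $\bar q_i$ is
the gradient of the smooth function $\mathcal P_{\tau_i}(w_i-w_{i-1})$, the
matrix $D\bar q_i$ is symmetric. The chain rule therefore gives
\begin{equation}\label{chain}
\begin{split}
\Xi_i(\cdot,a)&=\mathcal P_{\tau_{i+1}-\tau_i}
\bigl[\Xi_{i-1}(\cdot,a+\bar q_i)\bigr]\,,\\
\Gamma_i(\cdot,a)&=\mathbf P_{\tau_{i+1}-\tau_i}
\bigl[\Gamma_{i-1}(\cdot,a+\bar q_i)
+D\bar q_i\;\Xi_{i-1}(\cdot,a+\bar q_i)\bigr]\,.
\end{split}
\end{equation}
The function $\Xi_{i-1}$ is an average of values of $\nabla_pG_\eta$. So it is
bounded by $\Lambda$ and is $\Lambda\theta^{-j}$-Lipschitz in $a$.
The difference $\Phi_{i-1}(\cdot,a)-\Phi_{i-1}(\cdot,a')$ is the image under
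$\mathcal P_{\tau_i-\tau_{i-1}}$ of a function bounded by $\Lambda|a-a'|$. So
$\Gamma_{i-1}$ is $2\Lambda\tau_i^{-1/2}$-Lipschitz in $a$.
For $|v|\le\Lambda$, \eqref{ibp} gives
\[
D\bar q_i(z)\,v=\Exp\bigl[(\xi\transp B_{\tau_i}v)\,\E^{\tau_iA\transp}
q_i(Z^z_{\tau_i})\bigr]\,,
\]
and the weight has second moment at most $\Lambda^2/\tau_i$. None of these
bounds involves $d$.

Let $N_i=C_2\sqrt d\,(C_3\rho^{-1/2})^i$, where $C_2$ and $C_3$ are large
constants depending only on $\delta$. We show by induction on $j$ that
$\cost(p_i)\le N_{i-1}$ for $1\le i\le j$. Assume this for some $j\ge0$. By
Lemma~\ref{rules}\,(b),\,(d),
\[
\cost(\bar q_i)\le CN_{i-1}\,,\qquad
\cost\bigl((z,v)\mapsto D\bar q_i(z)v\bigr)\le C\Lambda\tau_i^{-1/2}N_{i-1}\,.
\]
We claim that for $0\le i\le j$
\begin{equation}\label{costs}
\cost(\Xi_i)\le\Lambda\theta^{-j}N_i\,,\qquad
\cost(\Gamma_i)\le\Lambda(\sigma\rho^{\,j-i})^{-1/2}N_i\,.
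\end{equation}
For $i=0$ this follows from Lemma~\ref{rules}\,(a),\,(d), because
$\Gamma_0(z,a)=\Exp[B_{\tau_1}\transp\xi\,G_\eta(Z^z_{\tau_1},a)]$ and
$\Exp|B_{\tau_1}\transp\xi|^2\le d/\tau_1$. Suppose that it holds for $i-1$,
and recall that $\sigma\rho^{\,j-i+1}=\tau_i$. By Lemma~\ref{rules}\,(c) and the
Lipschitz bounds above,
\begin{align*}
\cost\bigl(\Xi_{i-1}(\cdot,a+\bar q_i)\bigr)&\le C\Lambda\theta^{-j}N_{i-1}\,,\\
\cost\bigl(\Gamma_{i-1}(\cdot,a+\bar q_i)\bigr)&\le C\Lambda\tau_i^{-1/2}N_{i-1}\,.
\end{align*}
One more application of (c), with the Lipschitz constant
$\tau_i^{-1/2}\theta^j$ from \eqref{freeze}, gives
\[
\cost\bigl(D\bar q_i\;\Xi_{i-1}(\cdot,a+\bar q_i)\bigr)
\le C\Lambda\tau_i^{-1/2}N_{i-1}\,.
\]
Rules (b) and (d), applied to \eqref{chain}, now yield \eqref{costs} if $C_3$
is large.

Finally, by \eqref{time},
\[
p_{j+1}(z)=\Exp\bigl[\sqrt{\pi/\lambda}\,\sqrt{\mathsf s/\sigma}\cdot
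\sqrt\sigma\,\Gamma^{\mathsf s}_j(z,0)\bigr]\,,\qquad
\sigma=\min\{\mathsf s,1/\lambda\}\,.
\]
Since $\Exp[\mathsf s/\sigma]\le2$, we obtain
$\cost(p_{j+1})\le C\Lambda\lambda^{-1/2}N_j\le N_j$ for large $C_1$. This
completes the induction.

We have $\rho^{-1/2}=(2/\theta)^{1/(1-\delta)}$ and $1/(1-\delta)<1+2\delta$.
So we can fix $\theta$ with $C_3\rho^{-1/2}\le\theta^{-1-2\delta}$, and then fix
$C_1$. Take $\tilde p=p_j$, where $j$ is the least integer with
$\theta^j\le\eps$.
\end{proof}

\subsection{Polynomial offsets}
From now on $\lambda$ is as in Lemma~\ref{engine}. We put $\iota=1+2\delta$ in
general, and $\iota=0$ under (A3). We also set
\[
m\df\lceil2\lambda/\delta\rceil\,,\qquad S\df S_{1/m}\,,\qquad\Pi\df\Pi_m\,,
\qquad\kappa'\df\frac{(1+\iota)\,\kappa}{1-\delta}\,.
\]
Thus $1600\Lambda^2\le m\le C\Lambda^2$ and $\E^{\lambda/m}\le2^\delta$. The
range of $\Pi$ has dimension at most $(d+1)^m\le\sD^C$. Since
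$\E^{-1}+\frac1{10}<\frac12$, \eqref{hermite} and \eqref{short} give
\begin{equation}\label{squeeze}
\|(I-\Pi)(Sf-Sg)\|\le\tfrac12\|f-g\|\,,\qquad
\|Sf-Sg\|\le\tfrac{11}{10}\|f-g\|\,.
\end{equation}

\begin{definition}
A \emph{list of offsets} is a finite sequence
$\boldsymbol\zeta=(\zeta_1,\dots,\zeta_n)$ of polynomials of degree at most
$m$. Its \emph{size} is $\max_k\|\zeta_k\|$. It represents the function
$F(\boldsymbol\zeta)$ given by $F(\emptyset)=0$ and
\[
F(\zeta_1,\dots,\zeta_k)=SF(\zeta_1,\dots,\zeta_{k-1})+\zeta_k\,.
\]
\end{definition}

With constant offsets this is the usual relative value iteration, observed at
the times $k/m$. The next lemma shows that each additional offset costs only a
factor $2^{\delta\kappa'}$, apart from a power of the length. By
\eqref{squeeze}, each offset can gain a factor $2$ in accuracy.

\begin{lemma}\label{eval}
Let $\boldsymbol\zeta$ have length $n$ and size at most $R$, where $R\ge1$, and
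let $\eps\in(0,1)$. Each of the following takes at most
\[
\bigl(\sD(n+1)R\bigr)^C\,(2^{\delta n}/\eps)^{\kappa'}
\]
operations.
\begin{itemize}
\item[(a)] To generate a polynomial $\hat\zeta$ of degree at most $m$ with
$\Exp\|\hat\zeta-\Pi SF(\boldsymbol\zeta)\|^2\le\eps^2$.
\item[(b)] Given $x$, to generate a vector $\hat p(x)$, in such a way that
\[
\int\Exp\bigl|\hat p(x)-\nabla SF(\boldsymbol\zeta)(x)\bigr|^2\,\gamma(\D x)
\le\eps^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $T=(n+1)/m$. Let $u$ start from $0$, follow the value iteration on $[0,T]$,
and jump by $\zeta_k$ at time $k/m$. Then $u(T)=SF(\boldsymbol\zeta)$, and
$u=u_0+w$, where
\[
u_0(t)=\sum_{k\le\min\{n,mt\}}P_{t-k/m}\zeta_k\,,\qquad
w(t)=\int_0^tP_s\bigl[H(\cdot,\nabla u(t-s))\bigr]\,\D s\,.
\]
The function $u_0(t)$ is a polynomial of degree at most $m$. By the formula for
Gaussian moments, it can be computed exactly in $(n+1)\sD^C$ operations.

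Let $g(t,x)=H(x,\nabla u_0(t,x))$ and $q=2+2/\delta$. By \eqref{Hx} and
\eqref{hermite}, $\|g(t)\|_{L^q(\gamma)}\le M_0\df\sD^C(n+1)R$.
For $\eps_1\in(0,1)$ put $M=M_0\eps_1^{-\delta}$ and
$g_M=g\,\mathbf 1_{\{|g|>M\}}$. Then
\[
\|g_M(t)\|^2\le M_0^qM^{2-q}=M_0^2\eps_1^2\,.
\]
With $a(t)=M\E^{\lambda t}$, define
\[
G(t,x,p)=a(t)^{-1}\bigl[H\bigl(x,\nabla u_0(t,x)+a(t)p\bigr)-g_M(t,x)\bigr]
\quad\text{for }0\le t\le T,
\]
and $G=0$ for other $t$. Define $G_\eta$ in the same way, with $H_{a(t)\eta}$
in place of $H$. By Lemma~\ref{smooth}, $G$ is a normalized Hamiltonian. Under
(A3) it satisfies the hypothesis of Lemma~\ref{engine}\,(b). One evaluation of
$G$, $G_\eta$ or $\nabla_pG_\eta$ takes $(n+1)\sD^C$ operations. We leave this
factor aside until the end of the proof.

On $[0,T]$ the field $p=\nabla w/a$ is a fixed point of \eqref{fixed} with
$G+g_M/a$ in place of $G$. The map \eqref{fixed} also has Lipschitz constant at
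most $\frac12$ in the norm $\sup_{t\le T}\|p(t)\|$. Hence
$\|p(t)-p^*(t)\|\le2\sqrt{\pi/\lambda}\,M_0\eps_1/M\le\eps_1$.
Let $\tilde p$ be given by Lemma~\ref{engine} with accuracy $\eps_1$. Then
\begin{equation}\label{gradw}
\|\nabla w(t)-a(t)\tilde p(t)\|\le2a(T)\eps_1\quad(t\le T)\,,\qquad
\cost(\tilde p)\le Cd\,\eps_1^{-\iota}\,.
\end{equation}

For (b), estimate $\tilde p(T,x)$ with error $\eps_1$, multiply by $a(T)$, and
add $\nabla u_0(T,x)$. The total error is at most $3a(T)\eps_1$.

For (a), let $\phi$ run through an orthonormal basis of the range of $\Pi$.
Let $\mathsf x$ have law $\gamma$, let $\mathsf t$ be uniform on $[0,T]$, and
put $Z=Z_{\mathsf t}^{(T,\mathsf x)}$. By \eqref{gradw} and the bound on $g_M$,
the coefficient $\gamma(\phi\,w(T))$ differs by at most
$3T\Lambda a(T)\eps_1$ from
\[
\Exp\bigl[T\phi(\mathsf x)\,a(T-\mathsf t)\;G(Z,\tilde p(Z))\bigr]\,.
\]
By Lemma~\ref{rules}, this number has
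$\cost\le CT\Lambda a(T)\,d\,\eps_1^{-\iota}$. Estimate it with error
$T\Lambda a(T)\eps_1$ for each $\phi$, and add $u_0(T)$ to the resulting
polynomial.

Since $\E^{\lambda T}\le2^{\delta(n+1)}$, the error in both cases is at most
$\sD^C(n+1)^2R\,2^{\delta n}\eps_1^{1-\delta}$. The number of operations is at
most $\sD^C(n+1)\,\eps_1^{-(1+\iota)\kappa}$. Choose $\eps_1$ so that the first
of these bounds equals $\eps$.
\end{proof}

Appending zeros to a list advances the iteration, but makes the list longer.
The next lemma advances the iteration without making the list longer.

\begin{lemma}\label{restart}
Let $f=F(\boldsymbol\zeta)$, where $\boldsymbol\zeta$ has length at most $n$.
Define $\boldsymbol\zeta'=(\zeta_1',\dots,\zeta'_n)$ recursively, by letting
$\zeta_k'$ be an estimate of $\Pi S^kf$ minus an estimate of
$\Pi SF(\zeta_1',\dots,\zeta'_{k-1})$. If each of these $2n$ estimates has
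error at most $\eps$ in $L^2(\gamma)$, then
\[
\|F(\boldsymbol\zeta')-S^nf\|\le2^{-n}\|f\|+4\eps\,,\qquad
\max_k\|\zeta_k'\|\le2\|f\|+7\eps\,.
\]
Each estimate is an instance of Lemma~\ref{eval}\,\textup{(a)} for a list of
length less than $2n$.
\end{lemma}

\begin{proof}
Let $g_k=F(\zeta_1',\dots,\zeta_k')$ and $e_k=S^kf-g_k$, so that $e_0=f$.
Up to errors of norm at most $2\eps$,
\[
\zeta_k'=\Pi\bigl(S(S^{k-1}f)-Sg_{k-1}\bigr)\,,\qquad
e_k=(I-\Pi)\bigl(S(S^{k-1}f)-Sg_{k-1}\bigr)\,.
\]
By \eqref{squeeze}, $\|e_k\|\le\frac12\|e_{k-1}\|+2\eps$ and
$\|\zeta_k'\|\le\frac{11}{10}\|e_{k-1}\|+2\eps$. Hence
$\|e_k\|\le2^{-k}\|f\|+4\eps$, and both bounds follow.
Finally $S^kf=SF(\boldsymbol\zeta,0,\dots,0)$, with $k-1$ zeros.
\end{proof}

The value iteration can now be followed up to time $N/m$ at a cost that is
polynomial in $N$.

\begin{lemma}\label{long}
Let $N\ge1$ and $\eps\in(0,1)$. In at most
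$(\sD N)^C\eps^{-(1+3\delta)\kappa'}$ operations one can generate a list
$\boldsymbol\zeta$ such that
\[
\|F(\boldsymbol\zeta)-S^N0\|\le\eps
\]
with probability at least $\frac9{10}$. The list has size at most $\sD^CN$ and
length at most $\log_2(\sD^CN^2/\eps)$.
\end{lemma}

\begin{proof}
By \eqref{Hx}, \eqref{rate}, \eqref{mean} and the Poincar\'e inequality, there
is $R_0=\sD^CN$ such that $\|S^k0\|\le R_0-1$ for $k\le N$. Put
$\eps_2=\eps/(8K_0N)$, and let $n$ be the least integer with
$2^{-n}R_0\le4\eps_2$. Write $N=n_0+Jn$ with $0\le n_0<n$.

Start from the list of $n_0$ zeros, and apply Lemma~\ref{restart} $J$ times.
Request each estimate with root mean square error $\eps_2/(10\sqrt N)$, using
fresh randomness. Stop, and return the empty list, if an offset of norm larger
than $2R_0+7$ appears. There are at most $2N$ estimates. By Chebyshev's
inequality, all of them have error at most $\eps_2$ with probability at least
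$\frac9{10}$. We work on this event.

Let $f_i$ be the function represented after $i$ rounds. If
$\|f_l\|\le R_0$ for all $l<i$, then by Lemma~\ref{restart} the algorithm has
not stopped, and $\|f_{l+1}-S^nf_l\|\le8\eps_2$ for $l<i$. Since the constant in
\eqref{unif} does not depend on time,
\[
\|f_i-S^{n_0+in}0\|\le\sum_{l<i}
\bigl\|S^{(i-l-1)n}f_{l+1}-S^{(i-l-1)n}S^nf_l\bigr\|
\le8K_0\,i\,\eps_2\le\eps\,.
\]
In particular $\|f_i\|\le R_0$. By induction the bound holds for $i=J$.

All lists have length less than $2n$, and $2^n\le R_0/\eps_2$. By
Lemma~\ref{eval} the total cost is at most
$(\sD Nn)^C\eps^{-(1+2\delta)\kappa'}$. Finally
$n^C\le(\sD N)^C\eps^{-\delta}$, after enlarging $C$ on the right.
\end{proof}

We can now prove the main result. Operations are counted as in
Definition~\ref{model}.

\begin{theorem}\label{main}
Assume \textup{(A1)--(A2)} and let $\nu>4$, or assume \textup{(A1)--(A3)} and
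let $\nu>2$. There is a constant $C$, depending only on $\nu$ in the first case
and only on $(\nu,k_0)$ in the second, and a randomized algorithm with the
following property. Given $\eps\in(0,1)$, it uses at most
\[
(2d\Lambda)^{C\Lambda^2}\eps^{-\nu}
\]
operations, and returns a number $\hat\beta$ and a list of offsets. From this
list, for any $x\in\Rd$ and within the same number of operations, one can
generate a random vector $\hat p(x)$ and random mixed actions
$\hat v_i(x)\in V_i$, $i=1,2$. With probability at least $\frac34$, the output
satisfies:
\begin{itemize}
\item[(i)] $|\hat\beta-\beta|\le\eps$;
\item[(ii)] $\int\Exp|\hat p(x)-\nabla\varphi^*(x)|^2\,\gamma(\D x)\le\eps^2$;
\item[(iii)] the stationary strategies $v_i(x)=\Exp\,\hat v_i(x)$ are
$\eps$-optimal.
\end{itemize}
The expectations in \textup{(ii)} and \textup{(iii)} are taken with the list
held fixed.
\end{theorem}

\begin{proof}
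As $\delta\to0$, $\kappa'$ tends to $4$ in the first case and to $2$ in the
second. Fix $\delta$ with $(1+3\delta)\kappa'\le\nu$. Let
$\eps_3=\eps/(10K_0\Lambda m)$, and let $N$ be the least integer with
$4\Lambda^2K_1\E^{-\alpha N/m}\le\eps_3$. Then $N\le\sD^C\log(2/\eps)$.
Apply Lemma~\ref{long} with accuracy $\eps_3$, and let
$f=F(\boldsymbol\zeta)$.

By Lemma~\ref{eval}\,(a) we estimate $\gamma(Sf)$ and $\gamma(S^2f)$ with root
mean square error $\eps_3/10$. Let $\hat\beta$ be $m$ times the second estimate
minus $m$ times the first. With probability at least $\frac34$, both errors are
at most $\eps_3$ and $\|f-S^N0\|\le\eps_3$. We work on this event.
By \eqref{mean}, \eqref{isaacs} and \eqref{rate},
\[
\bigl|m\,\gamma(S^{N+2}0-S^{N+1}0)-\beta\bigr|\le\Lambda\eps_3\,.
\]
With \eqref{unif} we obtain
$|\hat\beta-\beta|\le(\Lambda+2mK_0+2m)\eps_3\le\eps$. This is (i).

By \eqref{short} and \eqref{rate},
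$\|\nabla Sf-\nabla\varphi^*\|\le(2\sqrt m+1)\eps_3$. Let $\hat p(x)$ be the
vector of Lemma~\ref{eval}\,(b) with accuracy $\eps_3$, projected onto the
ball of radius $2\Lambda^2K_1$ about the origin. This ball contains
$\nabla\varphi^*(x)$. Hence the left side of (ii) is at most
$(4m\eps_3)^2\le\eps^2$.

Let $(\hat v_1(x),\hat v_2(x))$ be the saddle point returned by the query
$(x,\hat p(x),0)$. For each $v_1\in V_1$,
\begin{align*}
r(x,v_1,\hat v_2)\cdot\nabla\varphi^*+h(x,v_1,\hat v_2)
&\le H(x,\hat p)+\Lambda|\hat p-\nabla\varphi^*|\\
&\le H(x,\nabla\varphi^*)+2\Lambda|\hat p-\nabla\varphi^*|\,.
\end{align*}
The left side is linear in $\hat v_2$. So $v_2=\Exp\,\hat v_2$ satisfies
\eqref{loss} with the bounded function
$\ell=2\Lambda\Exp|\hat p-\nabla\varphi^*|$, and
$K_0\|\ell\|\le8K_0\Lambda m\eps_3\le\eps$. The same argument applies to $v_1$.
Now (iii) follows from Theorem~\ref{ergodic}.

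By Lemmas~\ref{eval} and~\ref{long}, each of these computations takes at most
$(\sD N)^C\eps_3^{-(1+3\delta)\kappa'}$ operations. If we start from a slightly
smaller $\delta$, the power of $\log(2/\eps)$ coming from $N$ is absorbed, and
this is at most $\sD^C\eps^{-\nu}$.
\end{proof}

\begin{remark}
A pure action drawn from $\hat v_i(x)$ has law $v_i(x)$. Thus the strategies in
(iii) can be sampled exactly, at every state, and the expectation which defines
them is never computed. The mixing time $1/\alpha$ affects the length of the
lists only through a logarithm. This is why it enters the cost as a polynomial
factor and does not enter the exponent of $\eps$.
\end{remark}

\subsection{Lower bounds}
In the next theorem a query at $x$ may reveal the entire functions
$r(x,\cdot)$ and $h(x,\cdot)$, and all other operations are free. Part (b) is
the classical bound for Monte Carlo integration; see \cite{Novak}.

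\begin{theorem}\label{lower}
Let $A=-I$. Consider randomized algorithms which return $\beta$ to within
$\eps$, with probability at least $\frac34$, for every game in a given class.
\begin{itemize}
\item[(a)] If $8\le\Lambda\le\sqrt d$ and $\eps=\frac13$, the class defined by
\textup{(A2)} requires at least $\frac12\E^{\Lambda^2/128}$ queries.
\item[(b)] There is an absolute constant $c>0$ such that for $\eps<c$ the
subclass with $r=0$ requires at least $c\,\eps^{-2}$ queries, for every $d$ and
$\Lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $U_1$ be the closed ball of radius $\Lambda$, let $U_2$ be a point, and
let $r=u_1$. If $h=0$ then $\beta=0$. For a unit vector $e$ put
\[
h_e(x)=\min\Bigl\{1,\Bigl(e\cdot x-\frac{\Lambda|x|}{8\sqrt d}\Bigr)^{+}\Bigr\}.
\]
Under the constant control $\Lambda e$ the invariant law is that of
$\Lambda e+Y$, with $Y\sim N(0,\frac12I)$. With probability at least $\frac89$
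we have $|Y|\le3\sqrt d$ and $e\cdot Y\ge-3$, and then $h_e(\Lambda e+Y)=1$.
So $\beta\ge\frac89$ when $h=h_e$.

Let $e$ be uniform on the sphere. The cap $\{e\cdot e_1>t\}$ has measure at
most $\E^{-dt^2/2}$ \cite[Lemma~2.2]{Ball}. So for each fixed $x$ the
probability that $h_e(x)\ne0$ is at most $\E^{-\Lambda^2/128}$. Run an algorithm
with $n$ queries on $h=0$ and on $h=h_e$, with the same random numbers. The
outputs differ with probability at most $n\E^{-\Lambda^2/128}$. For the
algorithm to be correct they must differ with probability at least $\frac12$.

(b) Here $\beta=\gamma(h)$. Take Lipschitz functions
$0\le\chi_i\le\frac12$, $1\le i\le2n$, with disjoint supports and
$\gamma(\chi_i)=1/(8n)$. Let $h=\sum_i\pm\chi_i$ with independent random signs.
After $n$ queries at least $n$ signs remain unknown. The conditional
probability that $\beta$ lies in a given interval of length $2\eps$ is
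therefore at most an absolute constant times $(1+\eps n)/\sqrt n$. This is less
than $\frac34$ if $n=\lfloor c\eps^{-2}\rfloor$, $\eps<c$, and $c$ is small.
\end{proof}

\begin{remark}
For $\eps=\frac13$, $\Lambda$ large and $d\ge\Lambda^2$, the logarithm of the
complexity thus lies between $c\Lambda^2$ and $C\Lambda^2\log d$. In this sense
the effective dimension of the game is $\Lambda^2$. In particular, geometric
ergodicity alone does not give a polynomial algorithm: if $\Lambda=\sqrt d$ the
cost is exponential in $d$. Under (A3) the exponent of $\eps$ in
Theorem~\ref{main} is optimal up to an arbitrarily small loss. We do not claim
that the exponent $4$ is optimal without (A3), or that the exponent of $d$ must
grow with $\Lambda$.
\end{remark}

\section{Risk-Sensitive Control}
We now consider a single controller, with a compact action space $U$ and
$V=\mathcal P(U)$. The state follows \eqref{sde} with controlled drift
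$r(x,v)$, and the aim is to minimize
\[
\limsup_{T\to\infty}\;\frac1T\log\Exp\exp\int_0^Th\bigl(X(t),v(t)\bigr)\,\D t
\]
over admissible controls. As in \cite{ABK}, we reduce this problem to a game by
means of a gradient bound.

\smallskip
\noindent\emph{Asymptotic Flatness Hypothesis:}
\begin{itemize}
\item[(B1)] There is $c>0$ such that for all $x,y\in\Rd$ and $u\in U$,
\begin{gather*}
(x-y)\cdot\bigl(A(x-y)+r(x,u)-r(y,u)\bigr)\le-c\,|x-y|^2,\\
|h(x,u)-h(y,u)|\le c\Lambda\,|x-y|\,.
\end{gather*}
\end{itemize}
The second inequality is not a smallness condition, since $\Lambda$ may be
enlarged.

In the \emph{associated game} the controller is Player~2, and Player~1 chooses
$w\in\Rd$ with $|w|\le\Lambda$. The controlled drift is $r(x,u)+w$ and the
running payoff is $h(x,u)-\frac12|w|^2$. This game satisfies (A1)--(A2) with
$2\Lambda$ in place of $\Lambda$. Queries in the next theorem refer to it.

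\begin{theorem}
Assume \textup{(A1)}, \textup{(A2)} and \textup{(B1)}, and let
$(\beta,\varphi^*)$ be given by Theorem~\ref{ergodic} for the associated game.
Then $\beta$ is the optimal risk-sensitive cost, and $\psi^*=\E^{\varphi^*}$
solves
\begin{equation}\label{eigen}
\beta\psi^*=L\psi^*+\min_{v\in V}\bigl[r(x,v)\cdot\nabla\psi^*+h(x,v)\psi^*\bigr]\,.
\end{equation}
For every $\nu>4$, $\beta$ and $\nabla\log\psi^*$ can be computed to accuracy
$\eps$, in the sense of Theorem~\ref{main}\,\textup{(i)--(ii)}, in
$(2d\Lambda)^{C\Lambda^2}\eps^{-\nu}$ operations. The constant $C$ depends only
on $\nu$.
\end{theorem}

\begin{proof}
The Hamiltonian of the associated game is
\[
H(x,p)=\min_{v\in V}\bigl[r(x,v)\cdot p+h(x,v)\bigr]
+\max_{|w|\le\Lambda}\bigl[w\cdot p-\tfrac12|w|^2\bigr]\,.
\]
The last term does not depend on $x$. So by (B1), for $F=H$ and
$\omega=\Lambda s$ the right side of \eqref{super} is at most
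$-c\Lambda s+c\Lambda s=0$. Lemma~\ref{double} gives
$|\nabla S_t0|\le\Lambda$, and hence $|\nabla\varphi^*|\le\Lambda$.
At $p=\nabla\varphi^*$ the maximum over $w$ therefore equals
$\frac12|\nabla\varphi^*|^2$, and \eqref{isaacs} becomes \eqref{eigen}.

Let $\mathcal Z_T$ be the stochastic exponential of
$\int_0^T\nabla\varphi^*(X)\cdot\D W$. For any admissible control, It\^o's
formula gives
\[
\Exp\exp\int_0^Th\bigl(X(t),v(t)\bigr)\,\D t\;\ge\;
\E^{\beta T+\varphi^*(x)}\,\Exp\bigl[\mathcal Z_T\,\E^{-\varphi^*(X(T))}\bigr]\,,
\]
with equality for a measurable minimizer in \eqref{eigen}. Under the measure
with density $\mathcal Z_T$, the vector $X(T)$ is within $2\Lambda$ of a vector
with the law of $Y^x_T$. As $\varphi^*$ is Lipschitz, the last expectation is
bounded above, and away from zero, uniformly in $T$. So $\beta$ is the optimal
cost. The last assertion is Theorem~\ref{main} for the associated game.
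\end{proof}

\end{document}
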